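\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}_N}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ind}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\GMC}{GMC}
\DeclareMathOperator{\SLC}{SLC}

\title[Maximum Deviations of Evolutionary Spectral Estimates]{Maximum Deviations of Evolutionary Spectral Estimates: A Short Proof}
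\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Yang and Zhou's Gumbel limit for the maximum deviation of spectral density estimates over a time-frequency grid. The series is truncated once and the time axis is folded onto a circle, after which one Gaussian interpolation treats the whole grid. The variance in the original statement is not correct in general. We prove the limit with the correct variance under exactly the original assumptions. The original formula follows under three further conditions, and examples show that none of them can be omitted.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

An estimated time-varying spectrum has many peaks and troughs, some of which are due to chance. To tell them apart one needs the distribution of the largest estimation error over time and frequency. Evolutionary spectra go back to Priestley \cite{Pri65}, and Dahlhaus \cite{Dah97} developed an asymptotic theory for them. For the nonlinear locally stationary processes of \cite{ZW09}, Yang and Zhou \cite[Theorem 5.3]{YZ22} obtained a Gumbel limit for the largest standardized error over a grid of times and frequencies. Their confidence regions and tests rest on this result.

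The stationary version of the limit is due to Woodroofe and Van Ness \cite{WV67} for linear processes and to Liu and Wu \cite{LW10} for nonlinear ones. The proof in \cite{YZ22}, which is the only one we know of for the time-frequency grid, follows \cite{LW10}. It quotes from that paper a Fuk--Nagaev type inequality and three results on quadratic forms: an $m$-dependent approximation, a martingale approximation and a large deviation inequality. It also uses two truncations, big and small blocks, a Gaussian coupling from \cite{EM97}, joint tail asymptotics in every fixed dimension, and inclusion--exclusion. A second line of work compares the maximum directly with a Gaussian maximum. See \cite{CCK13} for independent vectors, \cite{ZC18,JPW26} for dependent ones, and \cite{CJMS22} for spectral density matrices. The closest paper in this line is by Kreiss, Leucht and Paparoditis \cite{KLP24}, who apply Lindeberg's method with big and small blocks to lag-window estimates. They treat one untapered stretch of a stationary series with more than $16$ moments.

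Our first aim is an elementary proof of the time-frequency limit that uses none of the quoted results. It belongs to the second line of work, and two observations make it short. Let $n$ be the window length, $B_n$ the largest lag and $C_n$ the number of windows.
\begin{enumerate}
\item The series can be truncated at height $\sqrt{B_n}$. At this height the triangle inequality bounds the error, and a direct count bounds all moments of a block of the estimator.
\item The time axis can be wrapped around a circle of length about $n$. All $C_n$ windows together then form a sum of about $n/B_n$ locally dependent vectors, so a third-order Taylor bound suffices even when $C_n$ is large.
\end{enumerate}
The covariances are obtained from a trace computation.

Our second aim is to correct the normalization. As displayed in \cite{YZ22}, the theorem is false in general. It omits the factor $\int\tau^4$ by which a taper $\tau$ inflates the variance. It ignores the doubling of the variance at frequencies $0$ and $\pi$, which matters when $C_n$ is large. Its assumptions also allow the spectrum to change appreciably within one window. Theorem \ref{thm} gives the limit with the correct variance and no added assumption, and says when that variance can be simplified.

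The remaining ingredients are known, and we prove the versions that we need. Conditioning on recent innovations and truncating are used in \cite{LW10,YZ22}. The smoothing of a maximum by exponentials follows \cite{Cha05,CCK13}. Lemma \ref{lem:stein} is the Slepian--Stein interpolation under local dependence, as in R\"ollin \cite{Rol13}. Lemma \ref{lem:berman} is the normal comparison argument of Plackett \cite{Pla54} and Berman \cite{Ber64}. Counting connected clusters is standard for dependency graphs \cite{Jan88}, and Hoeffding \cite{Hoe63} groups dependent summands by residue class for a different purpose. The taper factor is classical; see \cite{AK10}.

Section \ref{sec:form} describes the model and the estimator. Section \ref{sec:max} states the theorem and compares it with the original. The theorem is proved in Section \ref{sec:proof} from five lemmas, whose proofs are in Appendix \ref{sec:supp}. Numbered references to \cite{YZ22} are to its arXiv version.

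\section{Problem Formulation}\label{sec:form}

The setting is that of \cite{YZ22}. Let $\epsilon_t$, $t\in\ZZ$, be i.i.d., and let $\cF_t=(\dots,\epsilon_{t-1},\epsilon_t)$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $|\cdot|_\infty$ for the maximum norm of a vector.

\begin{definition}[Locally stationary time series \cite{ZW09}]
The observations are $X_t=G(t/N,\cF_t)$, $1\le t\le N$, where $G$ is a fixed filter and $\EE X_t=0$. Condition $\SLC(q)$ means that
\[
\|G(u,\cF_0)-G(u',\cF_0)\|_q=O(|u-u'|)\qquad\text{uniformly in }u,u'\in(0,1).
\]
\end{definition}

\begin{definition}[Geometric-moment contraction]
Let $\cF_k'$ be $\cF_k$ with $\epsilon_0$ replaced by an independent copy. Condition $\GMC(2)$ means that, for some $\rho\in(0,1)$,
\[
\delta_2(k):=\sup_u\|G(u,\cF_k)-G(u,\cF_k')\|_2=O(\rho^k).
\]
\end{definition}

\begin{definition}[Instantaneous covariance and spectral density]
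Put
\[
r(u,k)=\Cov\bigl(G(u,\cF_0),G(u,\cF_k)\bigr),\qquad
f(u,\theta)=\frac1{2\pi}\sum_{k\in\ZZ}r(u,k)\cos(k\theta).
\]
The function $r$ is even in $k$. As in \cite{YZ22}, $\inf f>0$ is a standing assumption.
\end{definition}

\begin{remark}\label{rem:basic}
Suppose that $\GMC(2)$ and $\SLC(q)$ hold and that $\sup_{t,N}\|X_t\|_p<\infty$, where $p>4$ and $1/p+1/q=1$. Letting $t/N\to u$ and using Fatou's lemma, we see that $\|G(u,\cF_0)\|_p$ is bounded on $(0,1)$. Adding $\epsilon_{t-j}$ to the conditioning variables changes $\EE(G(u,\cF_t)\mid\epsilon_{t-j+1},\dots,\epsilon_t)$ by at most $\delta_2(j)$ in $L^2$, by Jensen's inequality \cite{Wu05}. Summing over $j\ge k$ gives
\begin{equation}\label{eq:memory}
\|G(u,\cF_t)-\EE(G(u,\cF_t)\mid\epsilon_{t-k+1},\dots,\epsilon_t)\|_2=O(\rho^k).
\end{equation}
Hence $r(u,k)=O(\rho^{|k|})$ and $f$ is bounded. H\"older's inequality gives $r(u,k)-r(u',k)=O(|u-u'|)$. So for $u,u'\in(0,1)$ with $|u-u'|\le h\le1$,
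\begin{equation}\label{eq:modulus}
f(u,\theta)-f(u',\theta)=O\Bigl(\sum_k\min\{h,\rho^{|k|}\}\Bigr)=O\bigl(h\log(e/h)\bigr).
\end{equation}
\end{remark}

\begin{definition}[Spectral density estimator]
Let the taper $\tau$ be $\mathcal C^1$ on $[-1/2,1/2]$ and zero elsewhere, with $\int\tau^2=1$. Let $a$ be an even function supported on $[-1,1]$, and let $n$ and $B_n$ be positive integers. Put $a_k=a(k/B_n)$. Put $w_u(t)=\tau((t-\lfloor uN\rfloor)/n)$ for $1\le t\le N$, and $w_u(t)=0$ for other $t$. The estimator in \cite[Definition 2.16]{YZ22} is
\[
\hat f_n(u,\theta)=\frac1{2\pi n}\sum_{s,t}w_u(s)w_u(t)\,a_{s-t}\cos((s-t)\theta)\,X_sX_t .
\]
\end{definition}

\section{Maximum Deviations}\label{sec:max}

Limits are taken as $n\to\infty$, with $N$ depending on $n$. The following conditions are those of \cite[Section 5]{YZ22}.

\begin{itemize}
\item Condition (a): The set $\cU\subset(\frac n{2N},1-\frac n{2N})$ consists of $C_n\ge1$ points, any two of which are at least $\frac nN(1-(\log B_n)^{-2})$ apart.
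\item Condition (b): For some $p>4$ we have $\sup_{t,N}\|X_t\|_p<\infty$, and $\SLC(q)$ holds with $1/p+1/q=1$. For some $\alpha\in(\frac3{4(p-1)},\frac14)$ and $\gamma>0$,
\[
C_n=o\bigl(\min\{(nB_n)^{2\alpha(p-1)-1},\,B_n^{1+2\alpha(p-2)}n^{-2-2\gamma}\}\bigr).
\]
\item Condition (c): The function $a$ is even, bounded, square integrable, supported on $[-1,1]$ and continuous at $0$, with $a(0)=1$. As $x\to0$,
\[
\sum_{j\in\ZZ}\sup_{|s-j|\le1}|a(jx)-a(sx)|=O(1).
\]
\item Condition (d): For large $n$ we have $c_1n^{\delta_1}\le B_n\le c_2n^{\delta_2}$, with constants $c_1,c_2>0$ and $0<\delta_1<\delta_2<1$.
\end{itemize}

\begin{definition}[Grid and covariance factors]
Let $\theta_i=i\pi/B_n$, $\cG=\cU\times\{\theta_0,\dots,\theta_{B_n}\}$ and $D=B_nC_n$. For $z=(u,\theta)$ and $z'=(u',\theta')$ in $\cG$, put
\begin{align*}
T(z,z')&=\frac1n\sum_s w_u(s)^2w_{u'}(s)^2f(s/N,\theta)f(s/N,\theta'),\\
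W(\theta,\theta')&=\frac2{B_n}\sum_k a_k^2\cos(k\theta)\cos(k\theta').
\end{align*}
\end{definition}

For positive normalizing constants $v(z)$, the limit in question is
\begin{equation}\label{eq:gumbel}
\PP\left[\max_{z\in\cG}\frac n{B_n}\frac{|\hat f_n(z)-\EE\hat f_n(z)|^2}{v(z)}-2\log D+\log(\pi\log D)\le x\right]\to e^{-e^{-x/2}}
\end{equation}
for every real $x$.

\begin{theorem}\label{thm}
Assume $\GMC(2)$ and Conditions \textup{(a)--(d)}.
\begin{enumerate}
\item[(i)] The limit \eqref{eq:gumbel} holds with $v(z)=T(z,z)W(\theta,\theta)$.
\item[(ii)] It holds with $v(z)=T(z,z)\int a^2$ if and only if $C_n=o(B_n\sqrt{\log B_n})$.
\item[(iii)] In both statements $T(z,z)$ may be replaced by $f^2(u,\theta)\int\tau^4$, provided that
\begin{equation}\label{eq:local}
\sup_\theta\ \sup_{u,u'\in(0,1),\ |u-u'|\le n/N}|f(u,\theta)-f(u',\theta)|=o(1/\log n).
\end{equation}
This is the case whenever $n(\log n)^2=O(N)$.
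\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

Theorem 5.3 of \cite{YZ22} asserts \eqref{eq:gumbel} with $v(z)=f^2(u,\theta)\int a^2$. Parts (ii) and (iii) give exactly this formula when $\int\tau^4=1$, $C_n=o(B_n\sqrt{\log B_n})$ and \eqref{eq:local} holds. The next examples show that it can fail if any one of these three conditions is dropped. In each of them the $\epsilon_t$ are standard normal, $B_n=\lfloor\sqrt n\rfloor$ and $C_n\le n$. Condition (b) then holds with $p=20$, $\alpha=1/5$ and $\gamma=1/4$.

\begin{example}[Tapering]
Take $X_t=\epsilon_t$, $N=n^3$ and $\cU=\{1/2\}$. By the Cauchy--Schwarz inequality, $\int\tau^4>1$ unless $\tau^2=1$ on $[-1/2,1/2]$. For the Epanechnikov taper used in \cite{YZ22}, $\int\tau^4=10/7$. By Theorem \ref{thm}, the maximum with the original normalization is $(2\int\tau^4+o_{\PP}(1))\log D$. So the probability in \eqref{eq:gumbel} tends to $0$ whenever $\int\tau^4>1$. This factor does not affect the bootstrap of \cite{YZ22}, whose simulated samples carry the same taper.
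\end{example}

\begin{example}[Many windows]
Take $X_t=\epsilon_t$, $N=n^3$, $\tau=\Ind_{[-1/2,1/2]}$ and $\cU=\{j/(n+1):1\le j\le n\}$. Then $C_n=n$, and the original formula fails by parts (ii) and (iii).
\end{example}

\begin{example}[Long windows]
Take $X_t=(1+|t/N-1/2|)^{1/4}\epsilon_t$, $\tau=\Ind_{[-1/2,1/2]}$ and $\cU=\{1/2\}$. Then $T(z,z)/f^2(z)=1+n/(4N)+O(1/n)$. By part (ii), the original formula fails unless $n\log n=o(N)$.
\end{example}

\section{Proofs of Main Results}\label{sec:proof}

The assumptions of Theorem \ref{thm} are in force from now on, and $n$ is large. Write $B=B_n$ and $m=\lceil(\log n)^2\rceil$. All error terms are uniform in times and frequencies, and $c>0$ is a constant that may change from line to line. Since $1+2\alpha(p-2)<p/2$, Condition (b) implies
\begin{equation}\label{eq:Cn}
C_n=O(B^{p/2}n^{-2}).
\end{equation}
This is all that we use of the growth restriction in (b). Together with (d) it gives $\log D\asymp\log B\asymp\log n$.

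Define
\[
y=y(x)=\bigl(2\log D-\log(\pi\log D)+x\bigr)^{1/2}.
\]
Since $y\asymp\sqrt{\log n}$, multiplying $y$ by $1+o(1/\log n)$ changes $x$ by $o(1)$. The limit in \eqref{eq:gumbel} is continuous in $x$, so
\begin{equation}\label{eq:stable}
\text{the validity of \eqref{eq:gumbel} is unaffected by a uniform factor $1+o(1/\log n)$ in $v$.}
\end{equation}
The same applies to the Gaussian maxima below.

\subsection{Gaussian approximation}

For $z=(u,\theta)\in\cG$ put $b^u_{st}=w_u(s)w_u(t)a_{s-t}$ and $A^z_{st}=b^u_{st}\cos((s-t)\theta)$. Then $\sqrt{n/B}\,(\hat f_n(z)-\EE\hat f_n(z))$ equals
\begin{equation}\label{eq:Q}
Q_z(X):=\frac1{2\pi\sqrt{nB}}\sum_{s,t}A^z_{st}(X_sX_t-\EE X_sX_t).
\end{equation}
The matrix $A^z$ is symmetric and has bounded entries. They vanish unless $|s-t|\le B$ and both $s$ and $t$ lie in the window $I_u=\{t\ge1:|t-\lfloor uN\rfloor|\le n/2\}$. By (a), $I_u\subset[1,N-1]$, so we let time indices range over $1,\dots,N-1$. Define
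\[
\tilde X_t=\EE(X_t\mid\epsilon_{t-m+1},\dots,\epsilon_t),\qquad
Y_t=\tilde X_t\Ind_{\{|\tilde X_t|\le\sqrt B\}}-\EE\tilde X_t\Ind_{\{|\tilde X_t|\le\sqrt B\}}.
\]
Thus $Y_t$ is a centered function of $m$ consecutive innovations, $|Y_t|\le2\sqrt B$, and $\|Y_t\|_p=O(1)$. Write $Q=(Q_z)_{z\in\cG}$.

\begin{lemma}[Truncation]\label{lem:trunc}
We have $\EE|X_sX_t-Y_sY_t|=O(B^{1-p/2})$ and
\[
\EE|Q(X)-Q(Y)|_\infty=O((B/n)^{3/2}).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:trunc}.
\end{proof}

Call a family $(\xi_j)_{j\in\ZZ/K\ZZ}$ \emph{cyclically $3$-dependent} if two subfamilies are independent whenever their index sets are at cyclic distance greater than $3$. In the next lemma the number of summands does not depend on $C_n$.

\begin{lemma}[Folding]\label{lem:fold}
Let $K=\lceil n/B\rceil+1$. Then $Q(Y)=\sum_{j\in\ZZ/K\ZZ}\xi_j$, where the vectors $\xi_j$ are bounded, centered and cyclically $3$-dependent, and $\max_j\EE|\xi_j|_\infty^3=O(K^{-5/4})$.
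\end{lemma}
\begin{proof}
See Appendix \ref{app:fold}.
\end{proof}

For a smooth function $F$ put $|F|_k=\sup_h\sum_{i_1,\dots,i_k}|\partial_{i_1}\cdots\partial_{i_k}F(h)|$.

\begin{lemma}[Interpolation]\label{lem:stein}
Let $S=\sum_{j\in\ZZ/K\ZZ}\xi_j$ be a sum of bounded, centered, cyclically $3$-dependent vectors. Let $Z$ be a centered Gaussian vector with the covariance of $S$. If $F$ is smooth and $|F|_1$, $|F|_2$, $|F|_3$ are finite, then
\[
|\EE F(S)-\EE F(Z)|\le C\,|F|_3\,K\max_j\EE|\xi_j|_\infty^3,
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
See Appendix \ref{app:stein}.
\end{proof}

Now let $Z$ be a centered Gaussian vector with the covariance of $Q(Y)$. Suppose that $v$ is bounded below by a positive constant. With $\beta=(\log n)^3$, define for $h\in\mathbb R^{\cG}$
\[
M(h)=\max_z\frac{|h_z|}{\sqrt{v(z)}},\qquad
H(h)=2e^{-\beta y}\sum_z\cosh\frac{\beta h_z}{\sqrt{v(z)}},\qquad F=e^{-H}.
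\]
The absolute values of the $k$th partial derivatives of $H$ sum to $O(\beta^kH)$. As $H^je^{-H}$ is bounded for each $j$, it follows that $|F|_k=O(\beta^k)$ for $k\le3$. The three lemmas and (d) give
\[
\EE F(Q(X))-\EE F(Z)=O\bigl(\beta(B/n)^{3/2}+\beta^3K^{-1/4}\bigr)=o(1).
\]
If $M\le y-1/\log n$, then $H\le2|\cG|e^{-(\log n)^2}=o(1)$. If $M>y+1/\log n$, then $H\ge e^{(\log n)^2}$. Therefore
\[
\Ind_{\{M\le y-1/\log n\}}-o(1)\le F\le\Ind_{\{M\le y+1/\log n\}}+o(1)
\]
uniformly. For fixed $\varepsilon>0$ we have $y(x+\varepsilon)-y(x)\asymp(\log n)^{-1/2}$, and so
\[
\PP[M(Z)\le y(x-\varepsilon)]-o(1)\le\PP[M(Q(X))\le y(x)]\le\PP[M(Z)\le y(x+\varepsilon)]+o(1).
\]
Hence \eqref{eq:gumbel} is equivalent to
\begin{equation}\label{eq:gaussian}
\PP[M(Z)\le y(x)]\to e^{-e^{-x/2}}\qquad\text{for every }x.
\end{equation}

\subsection{The Gaussian maximum}

\begin{lemma}[Covariance]\label{lem:cov}
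We have $\Cov(Z_z,Z_{z'})=T(z,z')W(\theta,\theta')+O(n^{-c})$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:cov}.
\end{proof}

Let $\Psi(t)=\PP(|\mathcal N(0,1)|>t)$. Recall that $\Psi(t)\sim\sqrt{2/\pi}\,t^{-1}e^{-t^2/2}$ as $t\to\infty$.

\begin{lemma}[Normal comparison]\label{lem:berman}
Let $\zeta_1,\dots,\zeta_d$ be jointly Gaussian and standard, with $\log d\asymp\log n$. Suppose that their correlations $R_{ij}$, $i\ne j$, satisfy $|R_{ij}|\le\kappa_1$ for a constant $\kappa_1<1$. Suppose also that $R_{ij}=O(1/m)$ uniformly, apart from at most $2m$ values of $j$ for each $i$. If $d\,\Psi(t_n)\to\mu\in(0,\infty)$, then $\PP(|\zeta|_\infty\le t_n)\to e^{-\mu}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:berman}.
\end{proof}

We examine the two factors in Lemma \ref{lem:cov}. Since
\begin{equation}\label{eq:tau}
\frac1n\sum_sw_u(s)^4=\int\tau^4+O(1/n)
\end{equation}
and $f\asymp1$, we have $T(z,z)\asymp1$. Also $T(z,z')^2\le T(z,z)T(z',z')$ by the Cauchy--Schwarz inequality. By (a), two different windows share at most $n/(\log B)^2+2$ points, so
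\begin{equation}\label{eq:overlap}
T(z,z')=O(1/m)\qquad\text{if }u\ne u'.
\end{equation}

Next, $W(\theta_i,\theta_j)=\phi(i-j)+\phi(i+j)$, where $\phi(l)=B^{-1}\sum_ka_k^2\cos(\pi kl/B)$ is even and has period $2B$. By (c), the sequence $(a_k^2)$ has total variation $O(1)$. For fixed $l$, (c) also gives $\phi(l)=\int a^2(t)\cos(\pi lt)\,dt+O(1/B)$. In particular $\phi(0)\to\int a^2>0$. There is a constant $\kappa<1$ such that
\begin{equation}\label{eq:phi}
\phi(l)=O(1/l)\quad\text{and}\quad|\phi(l)|\le\kappa\,\phi(0)\qquad(1\le l\le B).
\end{equation}
The first bound is summation by parts. It implies the second for all $l$ beyond a fixed constant. For each of the finitely many remaining $l$, use $|\int a^2(t)\cos(\pi lt)\,dt|<\int a^2$.

It follows that $W(\theta_i,\theta_i)=\phi(0)+\phi(2i)\asymp1$. So $\Var Z_z$ and the normalizations in parts (i) and (ii) are all of order $1$.

Call $(u,\theta_i)$ an \emph{inner} point if $m\le i\le B-m$, and an \emph{outer} point otherwise. For inner points, \eqref{eq:phi} gives $\phi(i+j)=O(1/m)$. The correlation of $Z$ at two distinct inner points $(u,\theta_i)$ and $(u,\theta_j)$ is therefore bounded in absolute value by
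\[
|\phi(i-j)|/\phi(0)+O(1/m).
\]
This is at most $\kappa+o(1)$, and it is $O(1/m)$ if $|i-j|>m$. Correlations between different windows are $O(1/m)$ by \eqref{eq:overlap}. There are $(1+o(1))D$ inner points, and $D\,\Psi(y)\to e^{-x/2}$. So Lemma \ref{lem:berman} applies to the standardized $Z_z$ at the inner points. At these points $\Var Z_z/v(z)=1+O(1/m)$ for the normalization of either (i) or (ii). By \eqref{eq:stable}, in both cases
\begin{equation}\label{eq:inner}
\PP\bigl[|Z_z|\le y\sqrt{v(z)}\text{ at every inner point }z\bigr]\to e^{-e^{-x/2}}.
\end{equation}

\subsection{Proof of Theorem \ref{thm}}

To pass from \eqref{eq:inner} to \eqref{eq:gaussian} we must account for the $2mC_n$ outer points. Put $P_z=\PP[|Z_z|>y\sqrt{v(z)}]$.

\emph{Part} (i). Here $\Var Z_z/v(z)=1+O(n^{-c})$ at every point, so $P_z=O(1/D)$. The sum of $P_z$ over the outer points is $O(m/B)=o(1)$, and \eqref{eq:gaussian} follows.

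\emph{Part} (ii). Here $\Var Z_z/v(z)=1+\phi(2i)/\phi(0)+O(n^{-c})$ at $z=(u,\theta_i)$. For $i\in\{0,B\}$ this is $2+O(n^{-c})$, whence
\[
P_z\sim\Psi(y/\sqrt2)\sim\sqrt2\,e^{-x/4}\,\frac{\Lambda_n}{C_n},\qquad
\Lambda_n:=\left(\frac{C_n}{B\sqrt{\pi\log D}}\right)^{1/2}.
\]
For all other $i$ the ratio is at most $1+\kappa+o(1)$, so $P_z=O(n^{-c}\Psi(y/\sqrt2))$. The sum of $P_z$ over the outer points is thus $O(\Lambda_n)$. The condition $C_n=o(B\sqrt{\log B})$ is equivalent to $\Lambda_n\to0$, so it implies \eqref{eq:gaussian}.

Conversely, suppose that $\Lambda_n\ge\varepsilon>0$ along a subsequence. Along it, $d=\lfloor\varepsilon e^{-x/4}/\Psi(y/\sqrt2)\rfloor$ is eventually at most $C_n$, and $\log d\asymp\log n$. By \eqref{eq:overlap}, Lemma \ref{lem:berman} applies to the standardized $Z_z$ at $d$ of the points $(u,0)$, with $t_n=y/\sqrt2+O(n^{-c})$. It gives $\PP[M(Z)\le y]\le\exp(-\varepsilon e^{-x/4})+o(1)$. This contradicts \eqref{eq:gaussian} when $x$ is large.

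\emph{Part} (iii). By \eqref{eq:local} and \eqref{eq:tau}, $T(z,z)=(1+o(1/\log n))f^2(u,\theta)\int\tau^4$, so \eqref{eq:stable} applies. If $n(\log n)^2=O(N)$, then \eqref{eq:local} follows from \eqref{eq:modulus}. \qed

\appendix
\section{Supplemental Material}\label{sec:supp}

\subsection{Proof of Lemma \ref{lem:trunc}}\label{app:trunc}

We have $\EE|\tilde X_t|^q\Ind_{\{|\tilde X_t|>\sqrt B\}}\le B^{(q-p)/2}\EE|X_t|^p$ and $(q-p)/q=2-p$. Since $\EE\tilde X_t=0$ and $q<2$, \eqref{eq:memory} gives
\[
\|X_t-Y_t\|_q=O(\rho^m+B^{1-p/2})=O(B^{1-p/2}).
\]
The first claim follows from H\"older's inequality, because $X_t$ and $Y_t$ are bounded in $L^p$. The matrices $A^z$ with a given $u$ are all supported on the same $O(nB)$ pairs $(s,t)$. So the triangle inequality and \eqref{eq:Cn} give
\[
\EE|Q(X)-Q(Y)|_\infty=O\bigl(C_n\sqrt{nB}\,B^{1-p/2}\bigr)=O\bigl((B/n)^{3/2}\bigr).
\]
This is the second claim. \qed

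\subsection{Proof of Lemma \ref{lem:fold}}\label{app:fold}

Cut $\ZZ$ into the blocks $[lB,(l+1)B)$, $l\in\ZZ$, and give the $l$th block the color $l\bmod K$. Let $\xi_{j,z}$ be the part of the sum \eqref{eq:Q} for $Q_z(Y)$ in which $s$ has color $j$. Since $|s-t|\le B$ and $m\le B$, the vector $\xi_j=(\xi_{j,z})_z$ depends only on innovations of colors $j-2,\dots,j+1$. This gives cyclic $3$-dependence.

A window meets at most $K$ consecutive blocks, and hence at most one block of each color. So all the indices $s,t$ in $\xi_{j,z}$ lie in one interval $J$ of at most $3B$ integers. Fix an even integer $\nu\ge4$. Centering at most doubles an $L^\nu$ norm, so expanding the $\nu$th power gives
\[
\EE\xi_{j,z}^\nu=O\bigl((nB)^{-\nu/2}\bigr)\sum_{t_1,\dots,t_{2\nu}\in J}|\EE Y_{t_1}\cdots Y_{t_{2\nu}}|.
\]
Join two positions $i,i'\in\{1,\dots,2\nu\}$ if $|t_i-t_{i'}|<m$. The expectation factorizes over the connected components, and it vanishes if a component is a singleton. The times in a component of size $k\ge2$ can be chosen in $O(Bm^{k-1})$ ways. Its expectation is $O(B^{(k-2)/2})$, as one sees by bounding all but two factors by $2\sqrt B$. The component thus contributes a factor $O((m\sqrt B)^k)$. The number of partitions of the positions depends only on $\nu$, so the sum is $O((m\sqrt B)^{2\nu})$.

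We conclude that $\|\xi_{j,z}\|_\nu=O(m^2K^{-1/2})$, and therefore
\[
\EE|\xi_j|_\infty^3\le\Bigl(\sum_z\EE\xi_{j,z}^\nu\Bigr)^{3/\nu}=O\bigl(|\cG|^{3/\nu}m^6K^{-3/2}\bigr).
\]
Since $\log|\cG|=O(\log n)$ and $K\ge n^c$, this is $O(K^{-5/4})$ for a large enough fixed $\nu$. \qed

\subsection{Proof of Lemma \ref{lem:stein}}\label{app:stein}

Take $Z$ independent of the $\xi_j$, and put $S_\lambda=\sqrt\lambda\,S+\sqrt{1-\lambda}\,Z$. Let $U_j$ and $V_j$ be the sums of the $\xi_k$ with $k$ within cyclic distance $3$ and $6$ of $j$, respectively. Let $(\xi_j^*,U_j^*)$ be a copy of $(\xi_j,U_j)$ independent of everything else. The covariance matrix of $S$ is $\sum_j\EE\xi_jU_j^\top$, so Gaussian integration by parts gives, for $0<\lambda<1$,
\[
2\frac{d}{d\lambda}\EE F(S_\lambda)=\sum_j\Bigl(\lambda^{-1/2}\,\EE\nabla F(S_\lambda)[\xi_j]-\EE\nabla^2F(S_\lambda)[\xi_j^*,U_j^*]\Bigr).
\]
The centered vector $\xi_j$ is independent of $S_\lambda-\sqrt\lambda\,U_j$. Hence the $j$th term equals
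\[
\int_0^1\EE\nabla^2F(S_\lambda-\sigma\sqrt\lambda\,U_j)[\xi_j,U_j]\,d\sigma-\EE\nabla^2F(S_\lambda)[\xi_j^*,U_j^*].
\]
Move the argument of both Hessians to $S_\lambda-\sqrt\lambda\,V_j$. This vector is independent of $(\xi_j,U_j)$ and of $(\xi_j^*,U_j^*)$, so the two expectations then cancel. The error made is at most
\[
|F|_3\,\EE\Bigl(|\xi_j|_\infty|U_j|_\infty\bigl(|U_j|_\infty+|V_j|_\infty\bigr)+|\xi_j^*|_\infty|U_j^*|_\infty|V_j|_\infty\Bigr).
\]
As $U_j$ and $V_j$ have at most $13$ summands, H\"older's inequality bounds this by $C|F|_3\max_k\EE|\xi_k|_\infty^3$. Sum over $j$ and integrate over $\lambda$. \qed

\subsection{Proof of Lemma \ref{lem:cov}}\label{app:cov}

Write $\Sigma_{st}=\EE Y_sY_t$, $A=A^z$ and $A'=A^{z'}$. By the definition of the fourth cumulant,
\[
4\pi^2nB\Cov(Z_z,Z_{z'})=2\sum_{s,t}(\Sigma A)_{st}(\Sigma A')_{ts}+\sum_{s,t,s',t'}A_{st}A'_{s't'}\cum(Y_s,Y_t,Y_{s'},Y_{t'}).
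\]
The cumulants are bounded. They vanish unless the four times lie within $3m$ of each other, since otherwise the variables split into two independent groups. The last sum is therefore $O(nm^3)$.

For the first sum we start from
\[
(\Sigma A)_{st}=\sum_{|k|\le m}\Sigma_{s,s+k}\,b^u_{s+k,t}\cos((s-t+k)\theta),
\]
where terms with $s+k\notin I_u$ are zero. We make three changes, and measure each error by its absolute sum over $s$ and $t$.
\begin{enumerate}
\item Replace $\Sigma_{s,s+k}$ by $r(s/N,k)$. By Lemma \ref{lem:trunc}, $\SLC(q)$ and H\"older's inequality, they differ by $O(B^{1-p/2}+m/N)=O(m/B)$. The error is $O(nm^2)$.
\item Replace $b^u_{s+k,t}$ by $b^u_{st}$. For each $t\in I_u$ the sequence $s\mapsto b^u_{st}$ has total variation $O(1)$, since $w_u$ and $(a_k)$ do. The error is $O(nm^2)$.
\item Extend the sum to all $k\in\ZZ$. The error is $O(nB\rho^m)=O(1)$.
\end{enumerate}
Since $r$ is even in $k$, the resulting expression is $2\pi f(s/N,\theta)A_{st}$. Thus
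\[
\sum_{s,t}\bigl|(\Sigma A)_{st}-2\pi f(s/N,\theta)A_{st}\bigr|=O(nm^2),
\]
and likewise for $A'$. The entries of $\Sigma A$ and $\Sigma A'$ are $O(m)$, so
\[
\Cov(Z_z,Z_{z'})=\frac2{nB}\sum_{s,t}f(s/N,\theta)f(t/N,\theta')A_{st}A'_{st}+O(m^3/B).
\]
With $g=w_uw_{u'}$ and $k=s-t$, the main term is
\[
\frac2B\sum_{|k|\le B}a_k^2\cos(k\theta)\cos(k\theta')\cdot\frac1n\sum_sg(s)g(s-k)\,f\Bigl(\frac sN,\theta\Bigr)f\Bigl(\frac{s-k}N,\theta'\Bigr).
\]
In the average over $s$, replace $s-k$ by $s$, first in $f$ and then in $g$. By \eqref{eq:modulus} and $N\ge n$, the first change costs $O((B/n)\log n)$. The second costs $O(B/n)$, because $g$ has total variation $O(1)$. The average becomes $T(z,z')$, and all the errors are $O(n^{-c})$ by (d). \qed

\subsection{Proof of Lemma \ref{lem:berman}}\label{app:berman}

Write $t=t_n$. For $0\le\lambda<1$ let $\varphi_\lambda$ be the centered Gaussian density with covariance $(1-\lambda)I+\lambda R$. Taking Fourier transforms shows that $\partial_\lambda\varphi_\lambda=\sum_{i<j}R_{ij}\,\partial_i\partial_j\varphi_\lambda$. Integrate this over the cube $[-t,t]^d$. In the term $(i,j)$, integrate first in coordinates $i$ and $j$, take absolute values, and extend the other integrals to $\mathbb R$. This leaves $|R_{ij}|$ times the sum of a bivariate normal density at the four points $(\pm t,\pm t)$. Integration over $\lambda$ gives
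\[
\bigl|\PP(|\zeta|_\infty\le t)-(1-\Psi(t))^d\bigr|\le\frac{2}{\pi\sqrt{1-\kappa_1^2}}\sum_{i<j}|R_{ij}|\exp\Bigl(-\frac{t^2}{1+|R_{ij}|}\Bigr).
\]
The passage to $\lambda=1$ is valid even for singular $R$, because the boundary of the cube has probability zero.

From $d\,\Psi(t)\to\mu$ we get $t^2=O(\log n)$ and $e^{-t^2}=O(d^{-2}\log n)$. The pairs with $R_{ij}=O(1/m)$ contribute
\[
O\bigl(d^2m^{-1}e^{-t^2+O(t^2/m)}\bigr)=O(m^{-1}\log n)=o(1).
\]
The other pairs contribute $O\bigl(dm\,(d^{-2}\log n)^{1/(1+\kappa_1)}\bigr)$. This is also $o(1)$, since $\kappa_1<1$ and $d\ge n^c$. Finally, $(1-\Psi(t))^d\to e^{-\mu}$. \qed

\end{document}
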